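\documentclass{article}

\usepackage{amsmath,amssymb}
\usepackage[margin = 1.25in]{geometry}
\usepackage{natbib}
\usepackage{bm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{var}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nk}{\mathcal{I}_k}
\newcommand{\Hol}{\mathcal{H}}
\newcommand{\xs}{\bm{x}^*}
\newcommand{\X}{\bm{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}[1]{\vspace{4mm}\noindent{\bf #1.}}

\begin{document}

\title{The Price of Subsampling: \\ Sharp Limits on Prediction and Inference with Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines how accurate an average of predictors built on subsamples of size $k$ from $n$ observations can be, and when its confidence intervals can cover the regression function, with the base learner left arbitrary. For a general family of unions of convex function classes, we show that the best worst-case error at a point is given, up to logarithmic factors, by a modulus of continuity with two scales, $k^{-1/2}$ and $n^{-1/2}$. One linear smoother plus a single base learner already attains it. The same modulus limits every estimator whose H\'ajek projection is accurate to relative error $k/n$, so subsampling is a nearly optimal way to obtain asymptotic linearity. For $\alpha$-smooth functions of $s$ unknown features out of $d$, the best error is $(k+n/d^s)^{-\alpha/(2\alpha+s)}$. With many features, no ensemble therefore improves on the best learner that sees one subsample. We find the sharp subsample exponent for valid intervals in this model. In particular, if $k\le\sqrt n\le d$, the usual intervals have vanishing worst-case coverage for every base learner of bounded variance, whatever the smoothness. Matching bounds for integrated error are also given.
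\end{abstract}


\section{Introduction}
\label{sec:intro}

This paper determines what can be learned about a regression function by averaging predictors built on subsamples. Bagging and random forests \citep{bagging,rf} take this form once their bootstrap samples are replaced by subsamples of size $k$, and \cite{MH} observed that the prediction then becomes a U-statistic. They used this, with $k=o(\sqrt n)$ and a base learner of bounded second moment, to construct confidence intervals. As they stress, the intervals are for the expected prediction of the ensemble. This leaves two questions. For which $k$ can such intervals cover the regression function itself? How much accuracy is given up in return for the distribution theory? Since the U-statistic argument does not depend on how the base learner is built, we answer both questions for the best possible base learner.

We observe $n$ independent copies of $Z=(\X,Y)$, where $\X$ has distribution $\mu$, $|Y|\le 1$, and $F(\X)=\E[Y|\X]$ belongs to a class $\F$ of functions bounded by $1/2$. Worst cases are taken over all such distributions $P$. We treat $\mu$ as known, and write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. Our lower bounds use only the binary classification model $P_F$, in which $Y=\pm1$. They hold all the more when $\mu$ is unknown.

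To illustrate, suppose that $F$ has smoothness $\alpha$ and depends on $s$ unknown features out of $d$. This is the kind of structure that forests are used to find. Up to logarithmic factors, the smallest worst-case errors at a point $\xs$ are
\[
\underbrace{n^{-\frac{\alpha}{2\alpha+s}}}_{\text{all estimators}}\;,\qquad
\underbrace{(n/d^s)^{-\frac{\alpha}{2\alpha+s}}\wedge 1}_{\text{linear smoothers}}\;,\qquad
\underbrace{(k+n/d^s)^{-\frac{\alpha}{2\alpha+s}}}_{\text{subsample ensembles}}\;.
\]
The third rate is one of our results. It holds for any number of base learners between $n/k$ and a fixed power of $n$, and it says that an ensemble can match the better of a linear smoother and a learner that sees $k$ observations, but cannot do more. The reason is general. On signals too weak to be seen in one subsample, an ensemble with small bias is no better than a single linear smoother, which can be read off from its H\'ajek projection. From this we obtain a geometric formula for the optimal error and a criterion for the validity of the intervals.

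Much of the work following \cite{MH} gives sufficient conditions for inference. \cite{WA} obtain intervals centered at $F(\xs)$ for honest forests in fixed dimension when $k$ is a sufficiently large power of $n$, and \cite{SZ} treat many binary features under structural conditions. \cite{PCM} weaken the conditions for normality and give rates, while \cite{XZS} and \cite{RL} develop variance estimates and resampling intervals. These results do not say whether a better base learner could work with smaller subsamples.

The closest negative results come from distributed estimation. \cite{BDS} show that averaging isotonic fits over disjoint blocks produces a normal limit but worsens the maximal risk. Their result concerns one particular learner. \cite{SvZ} show that adaptation to smoothness with minimal communication is limited by what each machine can detect. There the blocks are disjoint and the constraint is on transmitted bits, whereas our subsamples overlap and the outputs are unrestricted. \cite{Low} and \cite{DSH} prove that small bias forces large variance for any estimator. Applied to a base learner, such inequalities bound its total variance. That does not bound the variance of the ensemble well, because overlapping subsamples remove the higher-order components of the variance much faster than the first-order one.

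We borrow several ideas. The description of linear smoothers by a modulus of continuity is due to \cite{DL} and \cite{Donoho}. \cite{CL} treat unions of convex classes and show that linear estimators are governed by the convex hull, and the pairwise aggregation in Algorithm \ref{algo} follows their work and \cite{JN}. Our lower bounds combine the Cram\'er--Rao inequality with moment matching in the style of \cite{LNS} and with the random-sign priors of nonparametric testing \citep{IS}.

In Section \ref{sec:linear} we reduce ensembles to linear smoothers and characterize their optimal error at a point. Section \ref{sec:sparse} computes this error for sparse regression functions and treats integrated error. Confidence intervals are the subject of Section \ref{sec:inference}, and Section \ref{sec:discussion} discusses the scope of the results. All proofs are in Appendix A.


\section{Ensemble Methods as Linear Smoothers}
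\label{sec:linear}

We consider ensembles first and arbitrary estimators second. Throughout, $1\le k\le n$, the class $\F$ is closed under multiplication by any $t\in[-1,1]$, and $c,C$ denote positive constants that are absolute unless stated otherwise.

\subsection{Subbagging and Random Forests}

A \emph{base learner} is any square-integrable function $h(z_1,\dots,z_k;\omega)$ of $k$ observations and a random seed. It may depend on $n$, $\mu$, $\F$ and $\xs$, and it need not be a tree, or bounded, or computable. The ensemble prediction is
\begin{equation}
\label{ens}
U=\frac1m\sum_{i=1}^m h(Z_{S_i};\omega_i),
\end{equation}
where the $S_i$ are uniformly chosen ordered $k$-tuples of distinct indices, and the subsamples, seeds and data are independent. Write $\theta=\E h$ and $\zeta=\Var(h)$, and $\theta(F)$ and $\zeta_F$ for their values under $P_F$. The complete U-statistic $U_\infty=\E[U|Z_1,\dots,Z_n]$ has variance at most $k\zeta/n$ \citep{Hoeffding}, and conditioning on the data gives $\Var(U)=(1-1/m)\Var(U_\infty)+\zeta/m$. Hence
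\begin{equation}
\label{varbounds}
\frac{\zeta}{m}\;\le\;\Var(U)\;\le\;\Big(\frac kn+\frac1m\Big)\zeta .
\end{equation}

By a \emph{linear smoother} we mean a statistic $n^{-1}\sum_i g(\X_i)Y_i$. It has mean $\ip gF$ and variance at most $\|g\|^2/n$. Our first theorem associates one with every base learner.

\begin{theorem}
\label{thm:lin}
For every base learner there is a function $g$ with $\|g\|^2\le 2\min\{k\zeta_0,\;n\,\Var_{P_0}(U)\}$ such that, for every integer $q\ge1$ and every $V$ with $|V|\le 1/2$ and $\|V\|^2\le 1/k$,
\[
\big|\ip gV-V(\xs)\big|\;\le\; q\sup_{|t|\le1}\big|\theta(tV)-tV(\xs)\big|\;+\;Cq\,2^{-q}\sqrt{\zeta_0}.
\]
\end{theorem}

The same $g$ serves for all directions $V$. The factor $2^{-q}$ is what makes the theorem useful: a base learner can have a variance as large as any power of $n$, and a logarithmic $q$ still removes the last term.

This suggests the quantity that should govern the error. Let $\Nk=\{V\in\F:\|V\|^2\le 1/k\}$ be the signals that one subsample cannot reliably distinguish from zero, and define the \emph{two-scale modulus}
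\begin{equation}
\label{modulus}
w_{n,k}=\sup\big\{V(\xs):\;V\in\conv(\Nk),\;\|V\|^2\le 1/n\big\}.
\end{equation}
For $k=n$ this is the usual modulus of $\F$ at the origin. For $k=1$ it is the modulus of the convex hull of $\F$, which governs linear smoothers. For the matching upper bound we use the following condition.

\begin{condition}
\label{cond1}
The class $\F$ is a union of $M$ convex sets $\F_1,\dots,\F_M$, each symmetric about zero. There is a $\kappa\ge1$ such that $F-F'\in\kappa\,\conv(\Nk)$ whenever $F,F'\in\F$ and $\|F-F'\|^2\le 1/k$.
\end{condition}

\noindent Each $\F_j$ represents one candidate structure, such as a set of relevant features, and may be infinite dimensional. The second requirement says that a small difference of two models can be assembled from small members of the class. Let
\[
R(n,k,m)=\inf_h\;\sup_P\;\big\{\E(U-F(\xs))^2\big\}^{1/2}.
\]

\begin{theorem}
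\label{thm:main}
\begin{enumerate}[(i)]
\item For every $m\ge1$, $\;R(n,k,m)\ge c\,w_{n,k}/\log(2m)$.
\item Under Condition \ref{cond1}, if $m\ge n/k$ then $R(n,k,m)\le C\kappa\sqrt{\log(2M)}\;w_{n,k}$. The same bound is attained by an estimator of the form
\begin{equation}
\label{oneplusone}
\frac1n\sum_{i=1}^n g(\X_i)Y_i+h_0(Z_1,\dots,Z_k).
\end{equation}
\end{enumerate}
\end{theorem}

Several points deserve comment. First, (\ref{oneplusone}) fits a nonlinear learner only once. Up to logarithmic factors, everything that averaging can gain in the worst case is gained by averaging a fixed linear statistic. Second, if only the first sentence of Condition \ref{cond1} holds, the proof of \emph{(ii)} applies with $\kappa=1$ and the modulus of the difference class $\F-\F$. Third, \emph{(i)} uses the sampling scheme only through its independence of the data and the inequality $\Var(U)\ge\zeta/m$. For symmetric $h$ with independent seeds, all covariances between terms of (\ref{ens}) are nonnegative, so \emph{(i)} also covers disjoint blocks and the internal design of \cite{MH}.

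The optimal base learner is given in Algorithm \ref{algo}. The functions $g$ and $u_{ij}$ do not depend on the data, and their existence is part of the proof.

\begin{algorithm}
\begin{algorithmic}
\STATE Set $\delta=\kappa w_{n,k}$
\STATE Choose $g$ with $\|g\|\le\sqrt n\,w_{n,k}$ and $|V(\xs)-\ip gV|\le w_{n,k}$ for all $V\in\Nk$
\FOR {each pair $i\le j$}
\STATE Choose $u_{ij}$ with $\|u_{ij}\|\le\sqrt k\,\delta$ and $|F(\xs)-\ip{g+u_{ij}}F|\le\delta$ for all $F\in\F_i\cup\F_j$
\STATE Obtain $\bar u_{ij}$ by setting $u_{ij}$ to zero wherever $|u_{ij}|>\delta k/\sqrt{\log(2M)}$
\STATE Let $t_{ij}=t_{ji}$ be the mean of $\bar u_{ij}(\X)Y$ over the subsample
\ENDFOR
\STATE Set $h_0=\min_i\max_j t_{ij}$
\STATE Return $h_0$ plus the mean of $g(\X)Y$ over the subsample
\end{algorithmic}
\caption{An Optimal Base Learner}
\label{algo}
\end{algorithm}

\subsection{Other Asymptotically Linear Estimators}

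Subsampling is useful for inference because it brings a statistic $\hat F$ close to its H\'ajek projection $\hat F^\circ=\E\hat F+\sum_i(\E[\hat F|Z_i]-\E\hat F)$. One might hope to achieve this more cheaply by another construction. Define
\[
R_H(n,k)=\inf_{\hat F}\;\sup_P\;\Big[\big\{\E(\hat F-F(\xs))^2\big\}^{1/2}+\frac nk\big\{\E(\hat F-\hat F^\circ)^2\big\}^{1/2}\Big],
\]
where the infimum is now over \emph{all} square-integrable functions of the training set.

\begin{theorem}
\label{thm:hajek}
We have $R_H(n,k)\ge w_{n,k}/4$. Under Condition \ref{cond1}, $R_H(n,k)\le C\kappa\sqrt{\log(2M)}\;w_{n,k}$, and this bound is attained by the complete U-statistic built from Algorithm \ref{algo}.
\end{theorem}

In particular, if the H\'ajek remainder of an estimator has standard deviation at most $k/n$ times that of the estimator, uniformly over the model, then its worst-case error is at least $w_{n,k}/8$. The loss in Theorem \ref{thm:main} is thus the cost of an accurate linear approximation, however it is obtained.


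\section{Estimating a Sparse Regression Function}
\label{sec:sparse}

Let $\mu$ be uniform on $[0,1]^d$. Let $\Hol(\alpha,s,d)$ consist of the functions $F(\bm x)=f(\bm x_S)$, where $S$ is a set of $s$ features and $f$ has $\alpha$-H\"older norm at most $1/2$. This norm is the maximum of the supremum norms of the derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ and of the H\"older constants, with exponent $\alpha+1-\lceil\alpha\rceil$, of those of highest order. In statements about this class, $\xs\in[1/4,3/4]^d$ and constants may depend on $\alpha$ and $s$.

\subsection{Error at a Point}

\begin{proposition}
\label{prop:point}
\begin{enumerate}[(i)]
\item The class $\Hol(\alpha,s,d)$ satisfies Condition \ref{cond1} with $M=\binom ds$ and $\kappa=6$, and
\[
w_{n,k}\asymp\big(k+n/d^s\big)^{-\alpha/(2\alpha+s)}.
\]
\item Let $d=s$, $\alpha<\alpha'$ and $m\le n^A$ for a fixed $A$. If an ensemble has worst-case error $n^{-\alpha'/(2\alpha'+s)}$ at $\xs$ over $\Hol(\alpha',s,s)$, then its worst-case error over $\Hol(\alpha,s,s)$ is at least $\min\{k^{-\alpha/(2\alpha+s)},\,n^{-\alpha/(2\alpha'+s)}\}$, where both rates are understood up to powers of $\log n$.
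\end{enumerate}
\end{proposition}

Part \emph{(i)} and Theorem \ref{thm:main} give the rate stated in the introduction. Part \emph{(ii)} shows that a cost remains even without irrelevant features. When $k\le n^\beta$ with $\beta<1$, no ensemble adapts at a point to two different degrees of smoothness without losing a power of $n$.

\subsection{Integrated Error}

Averaging achieves more under integrated error, because a group of coefficients can be detected from fewer observations than are needed to estimate it. Let the base learner now return a function, and put
\[
I(n,k,m)=\inf_h\;\sup_P\;\E\|U-F\|^2 .
\]
For arbitrary $\mu$, consider $N$ orthonormal functions arranged in $L$ \emph{layers}, where layer $\ell$ consists of $M_\ell$ \emph{blocks} of $D_\ell$ functions each. A layer may be thought of as a resolution and a block as a set of features or a location. Let $F_{\ell b}$ be the projection of $F$ onto block $b$ of layer $\ell$, and let $\tau$ be the largest squared distance from a member of $\F$ to the span of the $N$ functions. Call a function in the span of a layer \emph{flat} if, within each block, its coefficients have equal absolute value.

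\begin{condition}
\label{cond2}
For each $F\in\F$ and each layer $\ell$, the class contains every flat function in that layer whose block norms are, after some permutation of the blocks, at most $\|F_{\ell 1}\|,\dots,\|F_{\ell M_\ell}\|$.
\end{condition}

\begin{theorem}
\label{thm:int}
Let $\lambda_\ell=D_\ell/n+\sqrt{D_\ell}/k$ and
\[
\rho=\sum_{\ell=1}^L\min\Big\{\frac{M_\ell D_\ell}{n},\;\sup_{F\in\F}\sum_{b=1}^{M_\ell}\min\big(\|F_{\ell b}\|^2,\lambda_\ell\big)\Big\}.
\]
\begin{enumerate}[(i)]
\item Under Condition \ref{cond2}, $I(n,k,m)\ge c\rho/\{L\log(2N)\log^2(2m)\}$ for every $m$.
\item For every class $\F$ and $m\ge n/k$, $\;I(n,k,m)\le C\log(2Nn)\,\rho+\tau+CL/n$.
\end{enumerate}
\end{theorem}

The two terms of $\lambda_\ell$ are the cost of estimating a block from $n$ observations and the size at which it can be detected from $k$. The learner in \emph{(ii)} is honest in the sense of \cite{WA}: half of the subsample selects blocks and the other half estimates their coefficients.

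\begin{proposition}
\label{prop:int}
For $\F=\Hol(\alpha,s,d)$, $d\le n^A$ and $n/k\le m\le n^A$, the risk $I(n,k,m)$ equals
\[
n^{-\frac{2\alpha}{2\alpha+s}}+\min\Big\{k^{-\frac{4\alpha}{4\alpha+s}},\;(d^s/n)^{\frac{2\alpha}{2\alpha+s}}\Big\}
\]
up to powers of $\log n$ and constants depending on $\alpha$, $s$ and $A$.
\end{proposition}

When $d$ grows like a positive power of $n$, an ensemble with $k=n^\beta$ can therefore attain the unrestricted minimax exponent if and only if $\beta\ge(4\alpha+s)/(4\alpha+2s)$. This threshold always exceeds $1/2$. For $s=1$ it coincides with the one that \cite{SvZ} found for adaptation to smoothness with minimal communication.


\section{Inference Procedures}
\label{sec:inference}

We return to the interval $U\pm z\,\hat\sigma$, where $z$ is a normal quantile and $\hat\sigma$ estimates the standard deviation of $U$. The limit theorems of \cite{MH} concern base learners with uniformly bounded second moment. These include every tree that predicts an average of bounded responses. For such learners and $m\ge n/k$, (\ref{varbounds}) shows that the standard deviation is $O(\sqrt{k/n})$. The next theorem shows that validity for $F(\xs)$ is decided by comparing this quantity with $w_{n,k}$. All objects may depend on $n$.

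\begin{theorem}
\label{thm:ci}
\begin{enumerate}[(i)]
\item Suppose that $w_{n,k}/(\sqrt{k/n}\,\log n)\to\infty$ and $m\ge n/k$. For every sequence of base learners with $\sup_P\zeta=O(1)$ there are $F_n\in\F$ such that
\[
P_{F_n}\big(|U-F_n(\xs)|\le z\hat\sigma\big)\to0
\]
whenever $\hat\sigma=O_P(\sqrt{k/n})$ under $P_{F_n}$. This includes the true standard deviation and every ratio-consistent estimate of it.
\item Suppose that Condition \ref{cond1} holds, that some set has $\mu$-measure $1/2$, and that $mk/n\to\infty$. Let $0<\sigma_n\le\sqrt{k/n}$ satisfy $\kappa\sqrt{\log(2M)}\,w_{n,k}=o(\sigma_n)$. Then there are base learners with $\sup_P\E h^2=O(1)$ for which, uniformly in $P$, $\Var(U)/\sigma_n^2\to1$ and $(U-F(\xs))/\sigma_n$ converges in distribution to $\mathcal N(0,1)$.
\end{enumerate}
\end{theorem}

The learner in \emph{(ii)} is Algorithm \ref{algo} plus a mean-zero linear term that inflates the variance until it dominates the bias, as undersmoothing would. Its purpose is to show that \emph{(i)} is sharp. Inserting Proposition \ref{prop:point} gives an explicit threshold.

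\begin{corollary}
\label{cor}
Let $\F=\Hol(\alpha,s,d)$, $d\asymp n^\gamma$ with $\gamma\ge0$, $k\asymp n^\beta$ with $0<\beta<1$, and $m\ge n$. Put
\[
\beta^*=\min\Big\{\frac{2\alpha+s}{4\alpha+s},\;\frac{s(1+2\alpha\gamma)}{2\alpha+s}\Big\}.
\]
If $\beta<\beta^*$, the interval $U\pm z\sqrt{\Var(U)}$ has worst-case coverage of $F(\xs)$ tending to zero for every base learner with bounded second moment. If $\beta>\beta^*$, it has asymptotically exact coverage, uniformly over the class, for some such base learner. The first conclusion also holds for all sequences with $k\le\sqrt n\le d$.
\end{corollary}

For a Lipschitz function of a single feature, the threshold is $k=n^{1/3}$ when $d$ is fixed. It rises to $n^{3/5}$ once $d\ge n^{2/5}$. By Proposition \ref{prop:int}, optimal integrated error then requires the still larger subsample size $n^{5/6}$.


\section{Discussion}
\label{sec:discussion}

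The gap between the expected prediction and the regression function can be viewed as a defect of particular trees, to be repaired by better splitting rules or bias corrections. Our results identify the part of the gap that no change to the base learner can repair. Structure that cannot be detected in one subsample must either be ignored, at a cost in bias, or be estimated linearly in all candidate directions at once, at a cost in variance. The two-scale modulus records the best compromise, and Theorem \ref{thm:hajek} shows that other routes to asymptotic linearity face the same one.

These are worst-case statements, and they leave room for much better behavior when every relevant feature has a strong effect. They impose no polynomial penalty when $k$ is proportional to $n$. The ensemble bounds also concern plain averages. Screening features or tuning on the full sample, or transforming the average afterwards, leads outside (\ref{ens}), although Theorem \ref{thm:hajek} still applies.

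Some questions remain open. Our upper bounds use the feature distribution and are not designed to be computationally efficient, and we have not optimized the logarithmic factors. It would also be useful to have a formula for integrated error over arbitrary convex classes, without the symmetry in Condition \ref{cond2}.


\appendix
\section*{Appendix A.}

We begin with three lemmas. The first and third are classical. The second contains the main argument.

\begin{lemma}
\label{lem:nu}
For each integer $q\ge1$ there is a signed measure $\nu$ on $[-1,1]$ of total variation at most $q$ such that $\int p\,d\nu=p'(0)$ for every polynomial $p$ of degree at most $q$.
\end{lemma}

\noindent{\bf Proof.} Bernstein's inequality for polynomials states that $|p'(0)|\le q\max_{[-1,1]}|p|$. Extend the functional $p\mapsto p'(0)$ to $C[-1,1]$ by the Hahn--Banach theorem and apply the Riesz representation theorem. $\blacksquare$

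\begin{lemma}
\label{lem:key}
Let $h$ take values in a Euclidean space with norm $|\cdot|$, with variances summed over coordinates. Let $T$ be a linear map from functions to that space, and put $B(F)=\theta(F)-TF$. For each $G$ with $|G|\le1/2$ there is a linear map $J$ on $L^2(\mu)$ whose Hilbert--Schmidt norm satisfies
\begin{equation}
\label{hs}
\|J\|_{HS}^2\le 2\min\{k\zeta_G,\;n\,\Var_{P_G}(U)\},
\end{equation}
and which has the following property. Let $V=a\sum_{i=1}^D\xi_i\psi_i$, where the $\psi_i$ are orthonormal, the $\xi_i$ are independent uniform signs, $a^2D\le\sqrt D/k$, and $|G\pm V|\le1/2$. Then, with $\nu$ from Lemma \ref{lem:nu},
\begin{equation}
\label{key}
\big\{\E_V|JV-TV|^2\big\}^{1/2}\le\int\big\{\E_V|B(G+tV)|^2\big\}^{1/2}\,|\nu|(dt)+Cq\,2^{-q}\sqrt{\zeta_G}.
\end{equation}
\end{lemma}

\noindent{\bf Proof.} Define $s_V(Z)=YV(\X)/(1+YG(\X))$. The likelihood ratio of $P_{G+tV}$ to $P_G$ is $1+ts_V$, and under $P_G$,
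\[
\E s_V=0,\qquad \E s_Vs_{V'}=\ip V{V'}_G:=\int\frac{VV'}{1-G^2}\,d\mu,\qquad \E s_V^2\le\tfrac43\|V\|^2 .
\]
Let $e_j(V)$ be the $j$th elementary symmetric polynomial in $s_V(Z_1),\dots,s_V(Z_k)$. Expanding the product of the $k$ likelihood ratios gives
\begin{equation}
\label{expand}
\theta(G+tV)=\theta(G)+\sum_{j=1}^k t^jA_j(V),\qquad A_j(V)=\E_G\big[(h-\theta(G))\,e_j(V)\big].
\end{equation}
Put $J=A_1$, which is linear. Observations outside a subsample are independent of the learner built on it, so also $JV=\E_G[(U-\theta(G))\sum_{i=1}^n s_V(Z_i)]$. By the Cauchy--Schwarz inequality, the $l$th coordinate of $J$ is a linear functional with squared norm at most $\frac43\min\{k\,\Var(h_l),\,n\,\Var(U_l)\}$. Summing over $l$ proves (\ref{hs}).

Next we bound $N_j=\{\E_V|A_j(V)|^2\}^{1/2}$. Let $V'$ be an independent copy of $V$, and set
\[
K_j=\E_G[e_j(V)e_j(V')]=\binom kj\ip V{V'}_G^{\,j}.
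\]
Two applications of the Cauchy--Schwarz inequality give
\begin{align*}
N_j^2&=\E_G\Big[(h-\theta(G))\cdot\E_V\big[A_j(V)e_j(V)\big]\Big]\\
&\le\sqrt{\zeta_G}\;\Big\{\E_{V,V'}\big[A_j(V)\cdot A_j(V')\,K_j\big]\Big\}^{1/2}
\;\le\;\sqrt{\zeta_G}\;N_j\,\big(\E K_j^2\big)^{1/4}.
\end{align*}
With $x=k|\ip V{V'}_G|$ we have $|K_j|\le x^j/j!\le4^{-j}e^{4x}$. Given $V'$, the variable
\[
\ip V{V'}_G=a\sum_i\xi_i\,\ip{\psi_i}{V'/(1-G^2)}
\]
is a weighted sum of independent signs. By Bessel's inequality its squared weights add up to at most $\frac{16}9a^4D\le2/k^2$. Hence $\E e^{8x}\le2e^{64}$, and $N_j\le C2^{-j}\sqrt{\zeta_G}$.

Finally, (\ref{expand}) and Lemma \ref{lem:nu} give
\[
\int B(G+tV)\,\nu(dt)=JV-TV+\sum_{j>q}A_j(V)\int t^j\,\nu(dt).
\]
Each integral in the last sum is at most $q$ in absolute value, so (\ref{key}) follows from Minkowski's inequality. $\blacksquare$

\begin{lemma}
\label{lem:dual}
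Let $\mathcal C$ be a symmetric convex set of square-integrable functions and $T$ a linear functional on its span. If $|TV|\le w$ for all $V\in\mathcal C$ with $\|V\|\le\epsilon$, then there is a $g$ with $\|g\|\le w/\epsilon$ and $|TV-\ip gV|\le w$ for all $V\in\mathcal C$.
\end{lemma}

\noindent{\bf Proof.} Let $p$ be the gauge of $\mathcal C$, a seminorm on its span $E$. By scaling, $|TV|\le w\{p(V)+\|V\|/\epsilon\}$ on $E$. By the Hahn--Banach theorem, the functional $(V,V)\mapsto TV$ extends from the diagonal to all of $E\times E$, bounded by $w\{p(V_1)+\|V_2\|/\epsilon\}$. Thus $T=T_1+T_2$ with $|T_1|\le wp$ and $|T_2|\le w\|\cdot\|/\epsilon$. Let $g$ represent $T_2$. $\blacksquare$

\pf{Proof of Theorem \ref{thm:lin}} Apply Lemma \ref{lem:key} with $G=0$ and $TF=F(\xs)$, and let $g$ represent $J$. If $\|V\|>0$, take $D=1$, $a=\|V\|$ and $\psi_1=V/a$ in (\ref{key}). If $\|V\|=0$, then $\theta(tV)$ is constant in $t$ and the claim is immediate. $\blacksquare$

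\vspace{4mm}
\noindent Below we write $w=w_{n,k}$ and $\Delta(g)=\sup_{V\in\Nk}|V(\xs)-\ip gV|$. This supremum is unchanged if $\Nk$ is replaced by its convex hull, so for every $g$,
\begin{equation}
\label{weak}
w\le\Delta(g)+\|g\|/\sqrt n .
\end{equation}

\pf{Proof of Theorem \ref{thm:main}} \emph{(i)} Let $r$ be the worst-case root mean squared error of an ensemble. Its bias is at most $r$ on $\F$, $\Var_{P_0}(U)\le r^2$, and $\zeta_0\le mr^2$ by (\ref{varbounds}). Theorem \ref{thm:lin} with $q=\lceil\log_2(2m)\rceil$ gives
\begin{equation}
\label{deltabound}
\Delta(g)\le C\log(2m)\,r
\end{equation}
and $\|g\|\le\sqrt{2n}\,r$. Now apply (\ref{weak}). $\square$

\vspace{2mm}
\noindent\emph{(ii)} Lemma \ref{lem:dual} with $\mathcal C=\conv(\Nk)$ and $\epsilon=n^{-1/2}$ provides the function $g$ of Algorithm \ref{algo}. Put $T_gF=F(\xs)-\ip gF$. By Condition \ref{cond1}, $|T_gV|\le\kappa w=\delta$ for every $V\in\F_i-\F_j$ with $\|V\|\le k^{-1/2}$. The set $\F_i-\F_j$ is convex and symmetric and contains $\F_i\cup\F_j$, so a second application of Lemma \ref{lem:dual} provides $u_{ij}$.

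Suppose that $F\in\F_l$. Since $\min_i t_{il}\le h_0\le\max_j t_{lj}$ and $t$ is symmetric,
\[
|h_0-T_gF|\le\max_j|t_{lj}-T_gF|.
\]
Write $H=\log(2M)$. Truncation changes the mean of $u_{lj}(\X)Y$ by at most $\|u_{lj}\|^2\sqrt H/(\delta k)\le\delta\sqrt H$, so $|\E t_{lj}-T_gF|\le\delta+\delta\sqrt H$. (If $\delta=0$, then $t_{lj}=T_gF=0$.) Moreover, $t_{lj}$ is a sum of independent terms bounded by $\delta/\sqrt H$ with total variance at most $\delta^2$. By Bernstein's concentration inequality and a union bound, for $y\ge 0$ we have, with probability at least $1-e^{-y}$,
\[
\max_j|t_{lj}-\E t_{lj}|\le C\delta\big\{\sqrt{H+y}+(H+y)/\sqrt H\big\}.
\]
Integrating this tail bound yields
\begin{equation}
\label{r0}
\big\{\E(h_0-T_gF)^2\big\}^{1/2}\le r_0:=C\kappa\sqrt{\log(2M)}\;w .
\end{equation}
The estimator (\ref{oneplusone}) therefore has error at most $\|g\|/\sqrt n+r_0\le w+r_0$. The base learner of Algorithm \ref{algo} has bias at most $r_0$ and variance
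\begin{equation}
\label{zetaopt}
\zeta\le 2\|g\|^2/k+2r_0^2\le2nw^2/k+2r_0^2 .
\end{equation}
For $m\ge n/k$, (\ref{varbounds}) gives $\Var(U)\le4w^2+4r_0^2$. $\blacksquare$

\pf{Proof of Theorem \ref{thm:hajek}} Let $r$ be the supremum in the definition of $R_H$ for an estimator $\hat F$. Fix $V\in\Nk$ and put $\phi(t)=\E_{P_{tV}}\hat F$, a polynomial in $t$. Expanding as in (\ref{expand}) around $G=tV$, now with $n$ observations, gives
\[
\phi'(t)=\E_G\Big[\hat F\sum_is_V(Z_i)\Big],\qquad \phi''(t)=2\,\E_G\Big[\hat F\sum_{i<j}s_V(Z_i)s_V(Z_j)\Big].
\]
The first formula shows that $\phi'(0)=\ip gV$ for a $g$ that does not depend on $V$ and has $\|g\|\le\sqrt n\,r$. The sum in the second formula is orthogonal to every function of one observation, so $\hat F$ may be replaced there by $\hat F-\hat F^\circ$. For $0\le t\le1$ this gives
\[
|\phi''(t)|\le2\cdot\frac{kr}n\cdot\binom n2^{1/2}\cdot\frac43\|V\|^2\le2r .
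\]
Hence $|\phi(1)-\phi(0)-\ip gV|\le r$. As $|\phi(0)|\le r$ and $|\phi(1)-V(\xs)|\le r$, we obtain $\Delta(g)\le3r$, and $w\le4r$ by (\ref{weak}).

For the upper bound, the error of the complete U-statistic is bounded as in the previous proof. The linear part of the kernel contributes nothing to the H\'ajek remainder. In the Hoeffding decomposition, passing from a symmetric kernel to its U-statistic multiplies the variance of order $j$ by $\binom kj/\binom nj\le(k/n)^j$; see also Lemma 7 of \cite{WA}. By (\ref{r0}), the remainder has variance at most $(k/n)^2r_0^2$. $\blacksquare$

\pf{Proof of Proposition \ref{prop:point}} \emph{(i)} The class is a union of $M=\binom ds\asymp d^s$ symmetric convex sets. Let $F$ and $F'$ depend on $S$ and $S'$, and let $Q$ integrate out the features outside $S\cap S'$. In
\[
F-F'=(F-QF)+Q(F-F')-(F'-QF')
\]
the three terms are orthogonal, because the features are independent. Each has norm at most $\|F-F'\|$, and each lies in $2\F$, since $Q$ does not increase H\"older norms. This gives Condition \ref{cond1} with $\kappa=6$.

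For the lower bound on $w$, take a smooth $\psi$ supported in $[-1/4,1/4]$ with $|\psi|\le\psi(0)=1$ and $\int\psi=0$. For $0<\eta\le1$ and a small constant $c_0\le1$, the functions
\begin{equation}
\label{bump}
V_S(\bm x)=c_0\,\eta^\alpha\prod_{j\in S}\psi\big((x_j-x_j^*)/\eta\big),\qquad |S|=s,
\end{equation}
belong to $\F$, are orthogonal, and satisfy $\|V_S\|^2\le c_0^2\eta^{2\alpha+s}$. Choose $\eta^{2\alpha+s}=(k+n/M)^{-1}$. Then every $V_S$ lies in $\Nk$, while their average has squared norm at most $1/n$ and equals $c_0\eta^\alpha$ at $\xs$. So $w\ge c_0\eta^\alpha$.

For the upper bound, take a bounded kernel $K$ supported in $[-1/4,1/4]$ with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil$. For $0<\eta\le1$ let $K_j(\bm x)=\eta^{-1}K((x_j-x_j^*)/\eta)$. If $V\in\F$ depends on $S$, Taylor's theorem gives $|V(\xs)-\ip{\prod_{j\in S}K_j}V|\le C\eta^\alpha$. On $\Nk$ this implies $|V(\xs)|\le C\eta^\alpha+C(k\eta^s)^{-1/2}$, and so $w\le Ck^{-\alpha/(2\alpha+s)}$. This suffices when $M>n$. Otherwise, consider
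\[
g=\sum_{|S'|\le s}\;\prod_{j\in S'}(K_j-1).
\]
Each factor has mean zero, so the terms are orthogonal and $\|g\|^2\le CM\eta^{-s}$. If $V$ depends on $S$, the terms with $S'\not\subset S$ are orthogonal to $V$ and the others add up to $\prod_{j\in S}K_j$. Hence $\Delta(g)\le C\eta^\alpha$. Taking $\eta^{2\alpha+s}=M/n$ in (\ref{weak}) gives $w\le C(M/n)^{\alpha/(2\alpha+s)}$. $\square$

\vspace{2mm}
\noindent\emph{(ii)} Since $0$ lies in the smoother class, the function $g$ of Theorem \ref{thm:lin} satisfies $\|g\|^2\le\Gamma$, where $\Gamma$ is $n^{s/(2\alpha'+s)}$ times a power of $\log n$. Take $V_S$ from (\ref{bump}) with $\eta=\min\{k^{-1/(2\alpha+s)},(4\Gamma)^{-1/s}\}$. Then $V_S\in\Nk$ and $|\ip g{V_S}|\le c_0\eta^\alpha/2$, so $\Delta(g)\ge c_0\eta^\alpha/2$ for the rougher class. Apply (\ref{deltabound}). $\blacksquare$

\pf{Proof of Theorem \ref{thm:int}} We work in one layer and drop the subscript $\ell$, so that $M$ now denotes its number of blocks.

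\vspace{2mm}
\noindent\emph{(i)} Fix $F\in\F$ and order its squared block norms as $e_1\ge\dots\ge e_M$. Then
\[
\sum_b\min(e_b,\lambda)\le(1+\log M)\max_p\;p\min(e_p,\lambda).
\]
Since some layer contributes at least $\rho/L$, it suffices to show for each $p$, with $q=\lceil\log_2(2m)\rceil$, that
\begin{equation}
\label{twobounds}
I(n,k,m)\ge c\,p\min(e_p,D/n)\quad\text{and}\quad I(n,k,m)\ge\frac c{q^2}\min\Big\{\frac{MD}n,\;p\min\big(e_p,\sqrt D/k\big)\Big\}.
\end{equation}
By Condition \ref{cond2}, $\F$ contains all flat functions with at most $p$ nonzero blocks, each of squared norm at most $e_p$.

The first bound holds for every estimator. On $p$ fixed blocks, consider all coefficient vectors with entries $\pm a$, where $a^2=\min(e_p/D,1/n)$. Changing one sign gives a $\chi^2$ divergence of at most $16/(3n)$ per observation, and hence a bounded divergence for the sample. Assouad's lemma \citep[Theorem 2.12]{Tsybakov} then states that any estimator gets a constant fraction of the signs wrong on average, so its risk is at least $cpDa^2$.

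For the second bound, put $e=\min(e_p,\sqrt D/k)$ and form $p$ disjoint groups of $\lfloor M/p\rfloor$ blocks. Let $\Pi_j$ be the projection onto the span of group $j$, which has dimension $D'\ge MD/(2p)$. Let $V_j$ be a flat function of squared norm $e$ with independent uniform signs on a uniformly chosen block of group $j$. Let $\pi$ be $|\nu|$ normalized to a probability measure, and let $t_j$ be zero with probability $1/2$ and drawn from $\pi$ otherwise. All these choices are independent. Then $\tilde F=\sum_jt_jV_j$ lies in $\F$, and the worst-case risk is at least $\sum_j\E\|\Pi_j(U-\tilde F)\|^2$.

Fix $j$ and condition on $G=\sum_{i\ne j}t_iV_i$. Let $r_j$ be the conditional expectation of $\|\Pi_j(U-\tilde F)\|^2$. We use Lemma \ref{lem:key} for the learner $\Pi_jh$ with $T=\Pi_j$. The bias-variance decomposition gives
\[
2r_j\ge\Var_{P_G}(\Pi_jU)+\int\E\|B(G+tV_j)\|^2\,\pi(dt).
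\]
Apply (\ref{key}) for each possible block of $V_j$, square, and average over blocks, noting that $J$ does not depend on the block. Together with (\ref{hs}) and $\zeta_G\le m\,\Var_{P_G}(\Pi_jU)$, this yields
\[
\E\|JV_j-V_j\|^2+\|J\|_{HS}^2/n\le Cq^2r_j .
\]
The covariance of $V_j$ is $v=e/D'$ times the identity on the span of its group. Keeping only the diagonal entries of $J$ on this span, the left side is at least
\[
\sum_{i=1}^{D'}\big\{v(J_{ii}-1)^2+J_{ii}^2/n\big\}\ge\frac{D'v}{1+nv}\ge\frac12\min\big(e,D'/n\big).
\]
Averaging over $G$ and summing over $j$ proves (\ref{twobounds}). $\square$

\vspace{2mm}
\noindent\emph{(ii)} Base learners for different layers can be added, and their errors are orthogonal. It is therefore enough to estimate the projection of $F$ onto one layer. For a block $b$ with functions $\psi_{b1},\dots,\psi_{bD}$, let $W_b=Y\sum_i\psi_{bi}(\X)\psi_{bi}$. This random function has mean $F_b$, and its covariance operator is at most the identity because $|Y|\le1$. The subsample mean of $\sum_bW_b$ is unbiased with $\zeta\le MD/k$, so by (\ref{varbounds}) its ensemble has risk at most $2MD/n$.

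For the other term of the minimum, let $e_b=\|F_b\|^2$ and now put $q=\lceil\log_2(2Nn)\rceil$. If $k<4q$, then $e_b\le1\le4q\lambda$, and the zero learner has risk at most $4q\sum_b\min(e_b,\lambda)$. Otherwise, take $q$ disjoint pairs of batches of size $r=\lfloor k/(4q)\rfloor\ge k/(8q)$ from the first half of the subsample. For each pair, the inner product of the two batch means of $W_b$ has mean $e_b$ and variance at most $2e_b/r+D/r^2$. Put
\[
\Lambda=D/n+100\sqrt D/r\le Cq\lambda,
\]
and select block $b$ if at least half of these $q$ inner products exceed $2\Lambda$. If $e_b\le\Lambda$ or $e_b\ge4\Lambda$, Chebyshev's inequality shows that each inner product falls on the wrong side of $2\Lambda$ with probability at most $1/16$. The selection probability $p_b$ thus satisfies $p_b\le2^q16^{-q/2}=2^{-q}$ in the first case and $1-p_b\le2^{-q}$ in the second.

Let $h$ be the sum, over selected blocks, of the means of $W_b$ on the last $\lceil k/2\rceil$ observations. Its squared bias is $\sum_b(1-p_b)^2e_b$, and $\zeta\le\sum_b\{2p_bD/k+p_b(1-p_b)e_b\}$. By (\ref{varbounds}), the risk of the ensemble is at most
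\[
\sum_b\big\{3(1-p_b)e_b+4p_bD/n\big\}\le C\sum_b\min(e_b,\Lambda)+C2^{-q}(1+MD/n).
\]
Here we used $D/n\le\Lambda$ and $\sum_be_b\le1$. The right side is at most $Cq\sum_b\min(e_b,\lambda)+C/n$. In each layer we use whichever learner has the smaller worst-case bound. $\blacksquare$

\pf{Proof of Proposition \ref{prop:int}} For the lower bound, let $\varphi$ be smooth and supported in $(0,1)$, with $\int\varphi=0$ and $\int\varphi^2=1$. Fix an integer $u\ge1$ and put $D=u^s$. To each set $S$ of $s$ features attach the block of $D$ functions $\prod_{j\in S}\sqrt u\,\varphi(ux_j-i_j)$, where $0\le i_j<u$. All these functions are orthonormal. The flat functions with one nonzero block and squared norm at most $cD^{-2\alpha/s}$ form a subclass of $\Hol(\alpha,s,d)$ that satisfies Condition \ref{cond2}. By Theorem \ref{thm:int}\emph{(i)}, the risk is, up to logarithmic factors, at least
\begin{equation}
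\label{three}
\min\big\{d^sD/n,\;D^{-2\alpha/s},\;D/n+\sqrt D/k\big\}.
\end{equation}
The choices $D\asymp n^{s/(2\alpha+s)}$ and $D\asymp\max\{k^{2s/(4\alpha+s)},(n/d^s)^{s/(2\alpha+s)}\}$ give the two terms of the stated rate.

For the upper bound, let $\mathcal V_j$ be the mean-zero piecewise polynomials of degree at most $\lceil\alpha\rceil$ on $2^j$ equal subintervals of $[0,1]$, and let $\mathcal V_{-1}=\{0\}$. For $1\le r\le s$ and $0\le j\le\lceil(\log_2n)/(2\alpha)\rceil$, form a layer with one block for each set $S'$ of $r$ features, spanning the orthogonal complement of $\mathcal V_{j-1}^{\otimes S'}$ in $\mathcal V_j^{\otimes S'}$. The constants form one further layer. All blocks are orthogonal, $L=O(\log n)$, and $N$ is polynomial in $n$. A layer with index $j$ has at most $d^s$ blocks, of dimension at most $C2^{js}$.

If $F$ depends on $S$, only blocks with $S'\subset S$ are nonzero, so there are at most $2^s$ in each layer. Those with index at most $j$, together with the constants, span the tensor-product piecewise polynomials in $\bm x_S$ on the grid of width $2^{-j}$, which approximate $F$ to within $C2^{-j\alpha}$. Hence each block with index $j$ has squared norm at most $C2^{-2j\alpha}$, and $\tau\le C/n$. Each layer thus contributes to $\rho$ at most a constant times (\ref{three}) with $D=2^{js}$. For every $D$, (\ref{three}) is at most
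\[
\min\{D^{-2\alpha/s},D/n\}+\min\{D^{-2\alpha/s},\sqrt D/k,d^sD/n\},
\]
which is at most the stated rate. Apply Theorem \ref{thm:int}\emph{(ii)}. $\blacksquare$

\pf{Proof of Theorem \ref{thm:ci}} \emph{(i)} Let $b=\sup_{F\in\F}|\theta(F)-F(\xs)|$. Apply Theorem \ref{thm:lin} with $q=\lceil2\log_2n\rceil$. Since $\zeta_0=O(1)$, we have $\|g\|=O(\sqrt k)$ and $\Delta(g)\le qb+O(1/n)$. By (\ref{weak}), $w\le qb+O(\sqrt{k/n})$, so $b/\sqrt{k/n}\to\infty$. Choose $F_n$ with bias at least $b/2$ in absolute value. By (\ref{varbounds}), $U-\theta(F_n)=O_P(\sqrt{k/n})$ under $P_{F_n}$. Therefore $|U-F_n(\xs)|/\sqrt{k/n}\to\infty$ in probability. $\square$

\vspace{2mm}
\noindent\emph{(ii)} Let $\xi_i=\pm1$ according to whether $\X_i$ falls in the given set of measure $1/2$. Add to the output of Algorithm \ref{algo} the term $\sigma_n(\sqrt n/k)\sum_{i=1}^k\xi_i$, which has mean zero and variance $\sigma_n^2n/k\le1$. By (\ref{r0}) and (\ref{zetaopt}), the resulting learner has bounded second moment. The complete U-statistic of the added term is $\sigma_nn^{-1/2}\sum_{i=1}^n\xi_i$, and its Monte Carlo error has variance at most $\sigma_n^2n/(km)=o(\sigma_n^2)$. By Theorem \ref{thm:main}\emph{(ii)}, the rest of the ensemble estimates $F(\xs)$ with root mean squared error $o(\sigma_n)$. Thus
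\[
\sup_P\;\E\Big(\frac{U-F(\xs)}{\sigma_n}-\frac1{\sqrt n}\sum_{i=1}^n\xi_i\Big)^2\to0,
\]
and both claims follow from the central limit theorem for independent signs. $\blacksquare$

\pf{Proof of Corollary \ref{cor}} By Proposition \ref{prop:point}, $w^2\asymp n^{-2\alpha\max(\beta,1-s\gamma)/(2\alpha+s)}$. This exceeds $k/n\asymp n^{\beta-1}$ by a power of $n$ when $\beta<\beta^*$, and is smaller by a power of $n$ when $\beta>\beta^*$. Apply the two parts of Theorem \ref{thm:ci}, the second with $\sigma_n=\sqrt{k/n}$. If $k\le\sqrt n\le d$, then $w^2\ge cn^{-\alpha/(2\alpha+s)}$, which exceeds $n^{-1/2}\ge k/n$ by a power of $n$, and part \emph{(i)} applies again. $\blacksquare$


\end{document}
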